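# Sharp Conditions for Multi-way Matching, With and Without a Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent matching of $n$ sets of $m$ elements from similarity matrices whose noise level varies from pair to pair. The guarantee of Tang and Jebara requires $20\ln m\le n\le m^\gamma$, noise levels at most $1/3$, and a spanning tree with noise levels at most $1/(4(3+\gamma)\ln m+4)$. We weaken all of these conditions in the same model. When $n\ge m^{\delta}$ for any fixed $\delta>0$, we find the optimum in polynomial time with no tree condition. For smaller $n$, a tree on $O(\log m)$ of the sets with noise levels $1/((2+o(1))\ln m)$ suffices. For $n=m^{o(1)}$ we prove that the constant $2$ is optimal for low-degree estimators. Finally, for every noise bound below $1/2$, we determine the sharp number of sets at which the ground truth becomes the optimum.

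## 1 INTRODUCTION

Multi-way matching asks for bijections between sets $X_1,\dots,X_n$, each of size $m$, that agree around every cycle and pair up similar elements. A typical use is to follow landmarks through many images of one object. The standard objective (Pachauri et al., 2013) is NP-hard, so guarantees are sought for random inputs.

Tang and Jebara (2017) gave each pair of sets its own noise level $\eta_{ij}$. Their Theorem 2 shows that coordinate ascent, initialized along a spanning tree, succeeds even if most pairs have constant noise. It requires a tree of very accurate pairs that reaches every set, and the required accuracy increases with $n$.

Later work concerns other observation models. Gao and Zhang (2022) and Nguyen and Zhang (2023) obtain optimal error rates under additive Gaussian noise of a common variance; at constant variance they need $n\gg m$. Ling (2022) and Huroyan and Lerman (2026) treat randomly corrupted permutations. For sets of correlated feature vectors, Wang and Hu (2026) find sharp statistical thresholds, mainly for a fixed number of sets. Even et al. (2025) prove low-degree lower bounds for feature vectors that are tight up to polylogarithmic factors in most regimes. We know of no improvement of the Tang–Jebara theorem in its own model.

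In this paper we determine how far the conditions of that theorem can be relaxed.

| | Tang and Jebara | This paper |
|---|---|---|
| Largest noise level | $1/3$ | any constant below $1/2$ |
| Number of sets, at noise $1/3$ | $20\ln m\le n\le m^\gamma$ | $n\ge(1+\varepsilon)\frac{4}{1-\ln 2}\ln m$ |
| Sets on the tree | all $n$ | $O(\log m)$; no tree if $n\ge m^\delta$ |
| Noise on the tree | $\frac1{4(3+\gamma)\ln m+4}$ | $\frac1{2\ln m+4\ln\ln m}$ |

Our algorithms first align a small seed of sets, and then attach each remaining set by one coordinate update. We also prove two converses. The constant $4/(1-\ln2)\approx13.04$ is exact. For $n=m^{o(1)}$, low-degree estimators fail once the constant $2$ is lowered, even if the tree is spanning and known.

## 2 CONSISTENT MATCHING UNDER UNEQUAL NOISE

An *entry* $e$ is a pair of elements from two different sets, and $T_e$ is its similarity. The entries between $X_i$ and $X_j$ form the matrix $T_{ij}=T_{ji}^\top$. The problem is to solve, over $m\times m$ permutation matrices,
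$$\max_{A_1,\dots,A_n}\ \sum_{i,j}\operatorname{tr}(A_iT_{ij}A_j^\top).\tag{1}$$

A *tuple* $x$ has one element from each set, and its *score* is $W(x)=\sum_{e\subset x}T_e$. A *solution* is a partition of all elements into $m$ tuples, and its score is the sum of theirs. Solutions correspond to $(A_1,\dots,A_n)$ up to a common permutation. The objective in (1) is twice the score plus a constant.

We use the noise model of Tang and Jebara. The elements of each set carry hidden labels $1,\dots,m$, each used once. The *ground truth* groups equal labels together. An entry is *true* if its two labels agree and *false* otherwise. For $e$ between $X_i$ and $X_j$,
$$T_e=\begin{cases}1-\eta_{ij}g_e^2&\text{if $e$ is true,}\\ \eta_{ij}g_e^2&\text{if $e$ is false,}\end{cases}\tag{2}$$
where the $g_e$ are independent standard Gaussians. We call $\eta_{ij}g_e^2$ the *noise term* of $e$.

Fix $\bar\eta\in(0,\frac12)$ and $\varepsilon\in(0,1)$, and put
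$$I(y)=y-1-\ln y,\qquad C_*=\frac{4}{I(1/\bar\eta-1)},\qquad s=\lceil(1+\varepsilon)C_*\ln m\rceil .$$
The algorithms know $s$ but not the $\eta_{ij}$. "With high probability" (whp) means with probability $1-o(1)$ as $m\to\infty$. The number of sets and the noise levels may depend on $m$.

## 3 COORDINATE UPDATES FROM A SMALL SEED

### 3.1 Appending a set

Suppose some sets have been aligned into $m$ partial tuples. To *append* $X_i$, we assign its elements bijectively to these tuples so as to maximize the added score. This is the coordinate update of Tang and Jebara, restricted to the sets aligned so far. It is an assignment problem and takes $O(nm^2+m^3)$ operations.

Once $s$ sets are aligned correctly, appending will recover all the others. It remains to find such a seed. Let $\hat\eta_{ij}$ be the average of the $m^2$ similarities in $T_{ij}$, and let $\xi=m^{-1/3}$.

### 3.2 Initialization from a small tree

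The first method uses a tree, but stops growing it as soon as it is large enough.

> **Algorithm 1**
> 1. Run Kruskal's minimum spanning tree algorithm with weights $\hat\eta_{ij}$ until some component has at least $s$ vertices. Keep a subtree of it with exactly $s$ vertices.
> 2. Solve the assignment problem for $T_{ij}$ on each edge of the subtree. Compose the results to align its $s$ sets.
> 3. Append the other sets in index order.

### 3.3 Initialization without a tree

The second method uses a dichotomy. In model (2), only true entries can be negative. A set with many noisy partners therefore has many correspondences revealed outright. If there is no such set, then there is a large group of sets with small noise between all pairs, and we can test short tuples inside it. The latter step is related to the clique counting of Carpentier et al. (2025).

Put $N=\min(n,m)$ and $k=\lceil50\ln m/\ln N\rceil$. Steps 1–3 use only $X_1,\dots,X_N$. A construction that does not yield a solution is discarded.

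> **Algorithm 2**
> 1. For each $i\le N$, form a candidate solution as follows. For $u\in X_i$, let $R(u)$ be the set of elements with negative similarity to $u$. Complete $\{u\}\cup R(u)$ to a tuple by taking, from each missing set, the element with the largest total similarity to $R(u)$.
> 2. Join $i$ and $j$ if $\hat\eta_{ij}>1/\ln N+\xi$, and greedily choose an independent set $S$ of size $s$. On the first $k$ sets of $S$, list every $k$-tuple such that, for each split into two nonempty parts, the similarities across the split average more than $1/2$. If these tuples align the $k$ sets, append the rest of $S$ and then the other sets, in index order. This gives one more candidate.
> 3. Keep the candidate with the highest score.
> 4. Append $X_{N+1},\dots,X_n$.

### 3.4 Analysis of the algorithms

**Theorem 1.** *Suppose that $n\ge s$ and $\max_{i<j}\eta_{ij}\le\bar\eta$. Each of the following holds with high probability.*

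- *(a) The ground truth is the unique optimal solution of (1).*
- *(b) If some tree on $s$ of the sets has $\eta_{ij}\le\frac{1}{2\ln m+4\ln\ln m}$ on every edge, the optimum is found in $O(n^2m^2+nm^3)$ operations. We use Algorithm 1 when $n\le\exp(m^{1/4})$, and Algorithm 2 otherwise.*
- *(c) If $n\ge(\ln m)^5$, then with no further condition Algorithm 2 finds the optimum in $n^2m^{O(1+\ln m/\ln n)}$ operations. This is polynomial when $n\ge m^\delta$ for a fixed $\delta>0$.*

The proof is in §A and §B. With $\bar\eta=1/3$ and $\varepsilon=0.05$ we have $s\le14\ln m$ for large $m$. Parts (a) and (b) therefore cover every instance in Theorem 2 of Tang and Jebara. Algorithm 1 solves only $n-1$ assignment problems, whereas their initialization solves $\binom n2$.

Their proof shows that the ground truth is recovered and that no single coordinate update improves it. Part (a) also rules out simultaneous changes to many permutations. Part (c) uses the negative values that model (2) allows; part (a) and Algorithm 1 do not rely on them.

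## 4 SHARPNESS OF THE CONDITIONS

### 4.1 The number of sets

Above noise level $1/2$, false entries have a larger mean than true ones. Below it, the constant $C_*$ is exact.

**Theorem 2.** *Let $n\to\infty$ with $n\le(1-\varepsilon)C_*\ln m$. Suppose that all $\eta_{ij}\le\bar\eta$, with equality for all but $o(n^2)$ pairs. Then with high probability the ground truth is not an optimal solution of (1).*

The proof is in §C. The conclusion holds even if a spanning tree is free of noise. It concerns the objective (1), and does not exclude recovering the labels by other means. The constant has the same first-moment form as the threshold for one hidden community (Hajek et al., 2017).

### 4.2 The noise on the tree

By Theorem 1(a), a tree is never needed to identify the ground truth when $n\ge s$, so its role is computational. We study that role in the low-degree framework of Schramm and Wein (2022). Kothari et al. (2023) prove low-degree hardness for the related planted coloring problem.

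View a set of entries as a graph on the elements. Call it *$\Gamma$-sparse* if it has at most $(\ln m)^2$ edges and each subgraph with $v$ vertices has at most $\Gamma v$ edges. A *$\Gamma$-sparse estimator* is a sum of square-integrable functions, each depending only on the similarities in one $\Gamma$-sparse set. For $\Gamma\le\ln m$ this includes all polynomials of degree at most $\Gamma^2$, since $\min(\Gamma^2,v^2)\le\Gamma v$. Let $\phi_e$ be the indicator that $e$ is true.

**Theorem 3.** *Let $\ln m\le n\le m^{o(1)}$, and label the sets independently and uniformly at random. Fix any spanning tree. Put $\eta_{ij}=\frac1{(2-\varepsilon)\ln m}$ on its edges and $\eta_{ij}=\frac1{6\ln n}$ elsewhere. Let $\Gamma=\frac{\varepsilon\ln m}{100\ln n}$. Then, uniformly over entries $e_0$ and $\Gamma$-sparse estimators $f$,*
$$\mathbb E(f-\phi_{e_0})^2\ge\frac{1-o(1)}m .$$

The proof is in §D. The estimator $f=0$ has error $1/m$, so these estimators learn asymptotically nothing. In contrast, if the noise level of $e_0$ satisfies $0<\eta\le1/(2\ln m+4\ln\ln m)$, the one-entry estimator $\mathbf 1\{T_{e_0}>1-\eta\ln\ln m\}$ has error $o(1/m)$. The transition is therefore at the constant $2$.

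For polylogarithmic $n$, the excluded degrees reach order $(\ln m/\ln\ln m)^2$. This is well beyond the logarithmic degree commonly used as a proxy for polynomial time. Also, $\Gamma$ has the same order as the tuple length $k$ in Algorithm 2.

## 5 CONCLUSION

In model (2), the ground truth becomes optimal at $C_*\ln m$ sets in the worst case. With polynomially many sets, it can be found in polynomial time without a tree. With fewer sets, a tree of logarithmic size and noise $1/((2+o(1))\ln m)$ suffices, and low-degree estimators cannot improve the constant $2$. Theorem 3 does not cover all polynomial-time algorithms, and we have not determined the smallest tree that suffices.

## SUPPLEMENTARY MATERIAL

We prove the three theorems in order, taking $m$ large throughout. We use the Chernoff bound
$$\Pr[\chi^2_d\ge yd]\le e^{-dI(y)/2}\qquad(y>1)\tag{3}$$
and the bounds of Laurent and Massart (2000),
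$$\Pr[\chi_d^2\ge d+2\sqrt{du}+2u]\le e^{-u},\qquad \Pr[\chi_d^2\le d-2\sqrt{du}]\le e^{-u}.\tag{4}$$

Put $\mu=1-\bar\eta$, $J=\frac12I(\mu/\bar\eta)$ and $J_0=I(1/(2\bar\eta))$, so that $C_*=2/J$. Comparing derivatives gives $I(1+2y)\le4I(1+y)$ for $y\ge0$. Hence $J\le2J_0$, and
$$sJ\ge2(1+\varepsilon)\ln m,\qquad sJ_0\ge(1+\varepsilon)\ln m.\tag{5}$$

A tuple on $d$ sets whose label classes have sizes $b_1,\dots,b_r$ contains $\sum_j\binom{b_j}2\le\frac d2(d-r)$ true entries. Therefore
$$\text{a tuple on $d$ sets with $r$ labels has at least $(r-1)d/2$ false entries.}\tag{6}$$

### A Proof of Theorem 1(a)

The score of any solution minus that of the ground truth is nondecreasing in every noise term. We may therefore assume that all $\eta_{ij}=\bar\eta$.

Let $\lambda=1/(2\bar\eta)-1>0$. For a false entry $e$ and a true entry $e'$,
$$\mathbb Ee^{\lambda(T_e-T_{e'})}=\frac{e^{-\lambda}}{1-2\lambda\bar\eta}=e^{-J_0}.\tag{7}$$
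Since $2\lambda\bar\eta<1$, there is a constant $C_1\ge0$ with $\mathbb Ee^{\pm\lambda T_e}\le e^{C_1}$ for every entry. Fix $\delta\in(0,\frac12)$ such that
$$(1-\delta)J_0-\delta C_1\ge J_0/(1+\varepsilon/2).$$

For a tuple $x$, let $t(x)$ be $n$ minus the size of its largest label class. Call $x$ *anchored* if $t(x)\le\delta n$, and *loose* otherwise. The *anchor* of an anchored tuple is its majority label. Write $W(a)$ for the score of the true tuple with label $a$.

**Step 1: true entries.** Apply (4) with $u=n+2\ln m=O(n)$ to each of the at most $m2^n$ subsets $B$ of true tuples. There is a constant $C$ such that whp, for all such $B$ and all labels $a$,
$$\sum_{e\subset B}(T_e-\mu)\le C|B|\sqrt n,\qquad W(a)\ge\mu\tbinom n2-Cn^{3/2}.$$
In particular, in any tuple the sum of $T_e-\mu$ over its true entries is at most $Cn^{3/2}$.

**Step 2: loose tuples.** Choose $\mu'\in(\bar\eta,\mu)$ such that $J'=\frac12I(\mu'/\bar\eta)>J/(1+\varepsilon)$. By (6) and (5), the number of tuples with exactly $c$ false entries is at most
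$$n^nm^{1+2c/n}\le n^nm\,e^{cJ/(1+\varepsilon)}.$$
By (3), the false entries of such a tuple sum to at least $\mu'c$ with probability at most $e^{-J'c}$.

A loose tuple has $c\ge nt(x)/2>\delta n^2/2$. The union bound over these $c$ is $n^nm\,e^{-\Omega(n^2)}=o(1)$. With Step 1, we obtain a constant $c_1>0$ such that whp
$$W(x)\le\min_aW(a)-c_1n^2\quad\text{for every loose tuple }x.\tag{8}$$

**Step 3: anchored tuples.** Consider a solution with $h$ loose tuples. Its $m-h$ anchored tuples have distinct anchors $a(x)$, because $\delta<1/2$. Summing over the anchored tuples, put
$$t=\sum_xt(x),\qquad \Delta=\sum_x\big(W(x)-W(a(x))\big).$$
By (8), the score of the solution minus that of the ground truth is at most $\Delta-c_1hn^2$. If $t=0$, then $\Delta=0$, and the solution either is the ground truth or is strictly worse. It remains to show that whp $\Delta<c_1hn^2$ whenever $t\ge1$.

We count the possible families of anchored tuples with given $h$ and $t$. First choose the $h$ labels that are not anchors. Next choose the $t$ *vacancies*, meaning the pairs $(a,i)$ such that the tuple anchored at $a$ has another label $b$ in $X_i$. For each vacancy, either $b$ is not an anchor or $(b,i)$ is also a vacancy. So there are at most $t+h$ choices of $b$, and the count is at most
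$$m^h\binom{mn}t(t+h)^t\le(em)^h(emn)^t .$$

For a fixed family, $\Delta$ is a combination of independent entries with coefficients in $\{0,\pm1\}$. The majority class of $x$ forms $t(x)(n-t(x))$ false entries with the rest of $x$, and these have coefficient $+1$. It forms equally many true entries with the missing elements of label $a(x)$, and these have coefficient $-1$.

This gives at least $(1-\delta)nt$ disjoint pairs of entries to which (7) applies. At most $\sum_xt(x)^2\le\delta nt$ other entries have a nonzero coefficient. Thus
$$\mathbb Ee^{\lambda\Delta}\le e^{-ntJ_0/(1+\varepsilon/2)}.$$
By Markov's inequality, the probability that some family has $t\ge1$ and $\Delta\ge c_1hn^2$ is at most
$$\sum_{h\ge0}\big(em\,e^{-\lambda c_1n^2}\big)^h\ \sum_{t\ge1}\big(emn\,e^{-nJ_0/(1+\varepsilon/2)}\big)^t .$$
By (5), $m\le e^{nJ_0/(1+\varepsilon)}$. Both ratios therefore tend to zero, and the product is $o(1)$. ∎

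### B Proof of Theorem 1(b) and (c)

The first lemma is the usual union bound for planted matchings; see Ding et al. (2021).

**Lemma 1.** *Fix $t$ sets with their correct alignment, and another set whose noise levels to them are at most $\eta<1/2$. If $b=m\,e^{-tI(1/(2\eta))}\le1/2$, then appending this set fails with probability at most $2b^2$.*

*Proof.* At most $m^r$ assignments misplace exactly $r\ge2$ elements. Each replaces $rt$ true entries by $rt$ false ones. It ties or beats the correct assignment only if the $2rt$ noise terms sum to at least $rt$. By (3), the total probability is at most $\sum_{r\ge2}b^r\le2b^2$. ∎

The algorithms choose sets using the same data that they later align. The next lemma removes this dependence.

**Lemma 2.** *Let $n\le\exp(m^{1/4})$. There is an array $(g'_e)$ of independent standard Gaussians, independent of $(\hat\eta_{ij})$, such that whp $|\hat\eta_{ij}-\eta_{ij}|\le\xi$ for all pairs and $g_e^2\le(1+\xi)(g'_e)^2$ for all entries.*

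*Proof.* For each pair $i<j$, split its Gaussians into the vector on false entries and the vector on true entries. If their lengths are $\rho_0$ and $\rho_1$, then
$$\hat\eta_{ij}=1/m+\eta_{ij}(\rho_0^2-\rho_1^2)/m^2.$$
Define $g'$ by keeping the direction of each vector and resampling its length independently. The length and direction of a standard Gaussian vector are independent, so $g'$ has the stated law and independence.

Each vector has dimension at least $m$. By (4), each old or new squared length is within a factor $1\pm\xi/3$ of its mean, except with probability $e^{-\Omega(m^{1/3})}$. A union bound over the $O(n^2)$ lengths gives both claims. ∎

Call an event *decreasing* if lowering noise terms preserves it. The event that the correct assignment uniquely wins an append is decreasing. By Lemma 2, when proving that a decreasing event holds whp, we may treat choices made from $(\hat\eta_{ij})$ as fixed and the estimates as accurate to within $\xi$. The price is a factor $1+\xi$ on all noise levels.

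**Extending a seed.** Suppose that at least $s$ sets are correctly aligned. Suppose also that these sets and the order of the others are fixed, or are chosen from estimates covered by Lemma 2. By Lemma 1 and (5), the probability that some later append fails is at most
$$o(1)+\sum_{t\ge s}2m^2e^{-2t(J_0-o(1))}=o(1).\tag{9}$$

**Proof of (b) for $n\le\exp(m^{1/4})$.** Let $\eta_0=1/(2\ln m+4\ln\ln m)$. The assumed tree has estimates at most $\eta_0+\xi$, so Kruskal's algorithm stops before using a larger weight. After inflation by $1+\xi$, each selected edge has noise level at most $\eta=(1+\xi)(\eta_0+2\xi)$. This satisfies
$$1/(2\eta)=\ln m+2\ln\ln m-o(1).$$
Lemma 1 with $t=1$ then has $b=O(1/\ln m)$. All $s-1$ assignments are correct except with probability $O(s/\ln^2m)=o(1)$, and (9) completes the recovery. The estimates, the sorting and the $n-1$ assignment problems cost $O(n^2m^2+nm^3)$ in total.

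**Proof of (c).** We have $N\ge(\ln m)^5\ge s$. It suffices to show that whp some candidate is the ground truth on the first $N$ sets. Part (a), applied to these sets, then shows that step 3 selects it, and (9) handles step 4. Call a pair among these sets *noisy* if $\eta_{ij}>1/\ln N$.

*Case 1: some $i$ belongs to at least $N^{3/4}$ noisy pairs.* A true entry of a noisy pair is negative with probability at least $\Pr[g^2>\ln N]=N^{-1/2-o(1)}$. For $u\in X_i$, the size $|R(u)|$ is thus a sum of independent indicators with mean at least $N^{1/4-o(1)}$. By the Chernoff bound, whp $|R(u)|\ge(\ln m)^{6/5}$ for all $u\in X_i$.

False entries are nonnegative, so every element of $R(u)$ has the label of $u$. The entries used to complete the tuple do not touch $X_i$, and so are independent of $R(u)$. By (3), a given wrong element ties or beats the correct one with probability at most $e^{-J_0|R(u)|}$. There are at most $m^3$ such comparisons. Hence candidate $i$ is correct whp.

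*Case 2: every $i$ belongs to fewer than $N^{3/4}$ noisy pairs.* Apply Lemma 2 to the first $N$ sets. The graph in step 2 contains only noisy pairs. The greedy method can therefore find $N/(N^{3/4}+1)\ge s$ independent vertices. Also $k\le s$, since $N\to\infty$.

After inflation, all noise levels inside $S$ are at most $2/\ln N$. By (3), any fixed $c$ noise terms there sum to at least $c/2$ with probability at most $N^{-c/10}$. We use this for two decreasing events on the first $k$ sets of $S$, noting that $m\le N^{k/50}$.

The first event is that every true tuple is listed. A split has at least $k-1$ crossing entries, so this fails with probability at most $m2^kN^{-(k-1)/10}=o(1)$.

The second event is that, in every other tuple, the false entries average at most $1/2$. There are at most $m^rr^k\le(m2^k)^r$ tuples with $r\ge2$ labels. By (6), each has at least $rk/4$ false entries. So this event fails with probability at most
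$$\sum_{r\ge2}\big(m2^kN^{-k/40}\big)^r=o(1).$$

On the second event, no tuple with $r\ge2$ labels is listed. Indeed, the $r$ splits that separate one label class from the rest count each false entry twice and no true entry. Passing all of them would force a false average above $1/2$.

Thus the first $k$ sets are aligned correctly. For each remaining member of $S$, Lemma 1 applies with $b\le mN^{-k/5}\le m^{-9}$. Then (9) shows that the whole candidate is correct whp.

Steps 1–3 cost $m^{O(k)}$, where $k=O(1+\ln m/\ln n)$. Step 4 costs $O(n^2m^2+nm^3)$. This proves (c). If $n>\exp(m^{1/4})$, then $k=50$ and the first cost is $O(n)$, which proves the rest of (b). ∎

### C Proof of Theorem 2

A solution contains $L=m\binom n2$ entries, and we identify it with this set of entries. The score of the ground truth has mean $(\mu+o(1))L$ and variance $O(L)$, so it is $(\mu+o(1))L$ whp. We show that another solution scores more.

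Choose a constant $\theta>\mu/\bar\eta$ so close to $\mu/\bar\eta$ that $J_1=I(\theta)/2$ satisfies
$$y:=e^{J_1n/2}\le m^{1-\varepsilon/2}.$$
Let $F(g)=\max_\pi(\sum_{e\in\pi}g_e^2)^{1/2}$, where $\pi$ ranges over solutions. We claim that $F^2\ge(\theta-o(1))L$ whp. As in Frieze (1990), we first prove a weak probability bound and then amplify it by concentration.

**Step 1: a tilted law.** Let $\mathbb Q$ be the law of $g$. Under $\mathbb P$, choose a solution $\pi$ uniformly and give its coordinates variance $\theta$ instead of $1$. Let $\ell_e$ be the log-likelihood ratio of $\mathcal N(0,\theta)$ to $\mathcal N(0,1)$ at $g_e$. Its mean under the first law is $J_1$.

Let $\pi'$ be an independent uniform solution. Jensen's inequality over the coordinates outside $\pi$ gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}\ln\mathbb E_{\pi'}e^{\sum_{e\in\pi'}\ell_e}\le\mathbb E_{\mathbb P}\ln\mathbb E_{\pi'}e^{\sum_{e\in\pi\cap\pi'}\ell_e}.$$

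Within a tuple $x$ of $\pi$, the entries shared with $\pi'$ are those inside the blocks of a partition of $x$. Let $Z_x$ be the maximum, over the at most $n^n$ partitions, of the sum of $\ell_e-J_1$ inside blocks. For small $\tau>0$ we have $\ln\mathbb Ee^{\tau(\ell_e-J_1)}\le C\tau^2$. Taking $\tau=n^{-1/2}$ gives
$$\mathbb EZ_x\le\tau^{-1}(n\ln n+C\tau^2n^2)=o(n^2).$$
Consequently
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le o(L)+\ln\mathbb E_{\pi'}e^{J_1|\pi\cap\pi'|},$$
where the last term does not depend on $\pi$.

**Step 2: the overlap.** Generate $\pi'$ by assigning $X_1,X_2,\dots$ in turn to $m$ tuples through uniform bijections. Call an element a *repeat* if it joins a tuple that already contains an element of its $\pi$-tuple. Let $Y_i$ count the repeats in $X_i$.

A nonempty intersection $B$ of a $\pi$-tuple and a $\pi'$-tuple contains $|B|-1$ repeats and at most $\frac n2(|B|-1)$ entries. Hence $|\pi\cap\pi'|\le\frac n2\sum_iY_i$.

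Given the past, each element of $X_i$ has at most $n$ destinations that make it a repeat. So, conditionally on the past,
$$\mathbb E\binom{Y_i}r\le\binom mr\frac{n^r(m-r)!}{m!}=\frac{n^r}{r!},\qquad \mathbb Ey^{Y_i}=\sum_r(y-1)^r\,\mathbb E\binom{Y_i}r\le e^{yn}.$$
It follows that $\ln\mathbb E_{\pi'}e^{J_1|\pi\cap\pi'|}\le yn^2=o(L)$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(L)$.

**Step 3: concentration.** Fix $\theta'\in(0,\theta)$ and let $A=\{F^2\ge\theta'L\}$. Then $\mathbb P(A)\to1$. The inequality
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\ln\frac1{\mathbb Q(A)}-\ln2$$
gives $\mathbb Q(A)\ge e^{-o(L)}$.

The function $F$ is $1$-Lipschitz. By Gaussian concentration, under $\mathbb Q$ it deviates from its mean by at least $u$ with probability at most $2e^{-u^2/2}$. Therefore $\mathbb E_{\mathbb Q}F\ge\sqrt{\theta'L}-o(\sqrt L)$. Applying concentration again and letting $\theta'\uparrow\theta$ proves the claim.

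**Step 4: returning to the model.** By symmetry, we may take the labels uniformly random and independent of $g$. Let $\hat\pi$ attain $F$; it is almost surely unique. Give each $e\in\hat\pi$ weight $g_e^2/F^2$, and give all other entries weight $0$. The weights sum to $1$ and are independent of the labels. By symmetry they all have the same mean.

Call an entry *exceptional* if it is true or has noise level below $\bar\eta$. The total weight $w$ of exceptional entries has mean at most $1/m+o(1)$, so $w=o(1)$ whp. Exceptional entries satisfy $T_e\ge-\bar\eta g_e^2$, and the others satisfy $T_e=\bar\eta g_e^2$. Whp the score of $\hat\pi$ is thus at least
$$\bar\eta F^2(1-2w)\ge(\bar\eta\theta-o(1))L.$$
Since $\bar\eta\theta>\mu$, it beats the ground truth. ∎

### D Proof of Theorem 3

We reduce to binary observations and construct a dual certificate, following Schramm and Wein (2022) and Sohn and Wein (2025). The main step is Lemma 3, which bounds the coefficients of the certificate. A *tree entry* is an entry between two sets that are adjacent in the tree.

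**Step 1: removing extreme entries.** Call a true entry with noise level $\eta$ *regular* if $0<T_e\le1-\eta n^{-6}$. Since $\eta\le1/(6\ln n)$, it is irregular with probability at most $2n^{-3}$. Call a label *bad* if one of its true entries is irregular. This has probability at most $1/n$.

Reveal the true tuples of the bad labels and all similarities touching them. Whp both ends of $e_0$ remain, and the number $M$ of remaining labels is at least $m/2$. Condition on such revealed information. The remaining ground truth is uniform, and $f$ is still $\Gamma$-sparse in the remaining similarities. Given the labels, these similarities are independent. A false entry keeps its law $Q_e$, and a true entry has its law conditioned on being regular, which we call $P_e$. It suffices to prove a conditional error of at least $(1-o(1))/M$.

At $\tau\in(0,1)$, the ratio of the true density to the false density in (2) is
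$$\sqrt{\tau/(1-\tau)}\;e^{(2\tau-1)/(2\eta)}.$$
Hence $Q_e\ge q_eP_e$ as measures, where $q_e=\frac12n^{-3}\eta^{1/2}e^{-1/(2\eta)}$. Since $n=m^{o(1)}$,
$$1/q_e\le M^{1-\varepsilon/3}\ \text{ for tree entries},\qquad 1/q_e\le n^7\ \text{ otherwise}.\tag{10}$$

**Step 2: binary observations.** Let $B_e\sim\mathrm{Bernoulli}(q_e)$ be independent of each other and of the labels. Put $Y_e=\max(\phi_e,B_e)$. Draw $T_e$ from $P_e$ if $Y_e=1$, and from $(Q_e-q_eP_e)/(1-q_e)$ otherwise. This reproduces the conditional model.

By Jensen's inequality, $h=\mathbb E[f\mid Y]$ has error at most that of $f$. Let $\mathcal F$ be the family of $\Gamma$-sparse sets of remaining entries, which is closed under taking subsets. Then $h$ lies in the span of
$$h_\alpha=\prod_{e\in\alpha}(1-Y_e)=\prod_{e\in\alpha}(1-\phi_e)(1-B_e),\qquad\alpha\in\mathcal F.$$

**Step 3: a certificate.** For a function $\Phi$ of finite sets, write
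$$\widehat\Phi(A)=\sum_{H\subset A}(-1)^{|A\setminus H|}\Phi(H),\qquad\text{so that}\qquad\Phi(H)=\sum_{A\subset H}\widehat\Phi(A).$$
Define
$$p(\alpha)=\Pr[\phi_{e_0}=1\mid\phi_e=0\text{ for all }e\in\alpha],\qquad U=\sum_{\alpha\in\mathcal F}\widehat p(\alpha)\prod_{e\in\alpha}(1-B_e/q_e).$$

The expectation of $h_\alpha\prod_{e\in\beta}(1-B_e/q_e)$ is $\mathbb Eh_\alpha$ if $\beta\subset\alpha$, and zero otherwise. Hence $\mathbb E[h_\alpha U]=p(\alpha)\mathbb Eh_\alpha=\mathbb E[h_\alpha\phi_{e_0}]$. By linearity, $\mathbb E[hU]=\mathbb E[h\phi_{e_0}]$. The products in $U$ are orthogonal, so
$$\mathbb E(h-\phi_{e_0})^2=\mathbb E(h-U)^2+\frac1M-\mathbb EU^2\ \ge\ \frac1M-\sum_{\alpha\in\mathcal F}\frac{\widehat p(\alpha)^2}{\prod_{e\in\alpha}q_e}.\tag{11}$$

**Lemma 3.** *Suppose that $\alpha\cup\{e_0\}$ covers $v$ elements, that $2v^2\le M$, and that $\alpha$ contains $t$ tree entries. With $\ell=\max(v-1,t)$,*
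$$|\widehat p(\alpha)|\le2^{|\alpha|}(2v^2/M)^{\ell}.$$

The exponent $v-1$ parallels the cumulant bounds for permutations of Féray (2018) and Even et al. (2025). The exponent $t$ is what gives the sharp constant.

*Proof.* Let $V$ be the set of covered elements. Let $K$ be the graph on $V$ that joins elements of the same set. The labels on $V$ form a uniform proper $M$-coloring of $K$.

Now color $V$ independently and uniformly with $1/z$ colors. For a graph $H$ on $V$, let $D(H)$ be the probability that the coloring is proper on $H$. Let
$$E(H)=D(H)-D(H\cup\{e_0\}),\qquad G(H)=E(H)/D(H).$$
Thus $E(H)$ is the probability that $H$ is properly colored and $e_0$ is monochromatic. Both $D(H)$ and $E(H)$ are polynomials in $z$. For $\beta\subset\alpha$, write $G_K(\beta)=G(K\cup\beta)$, and define $D_K$ and $E_K$ likewise. Then $\widehat p(\alpha)$ is the value at $z=1/M$ of the rational function $\kappa=\widehat{G_K}(\alpha)$.

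By Whitney's (1932) broken circuit theorem, $D(H)$ has constant term $1$, and its coefficient of $z^j$ is at most $\binom{|H|}j$ in absolute value. On the complex disc $|z|\le1/(2v^2)$, this gives $|D(H)-1|\le e^{1/4}-1<1/3$ for every $H$. Hence $|G(H)|\le1$ there, and $\kappa$ is analytic with $|\kappa|\le2^{|\alpha|}$. By the Schwarz lemma, it suffices to show that $\kappa$ vanishes to order at least $\ell$ at $z=0$.

Since $1-D=O(z)$, we have $G=\sum_{j\ge0}E(1-D)^j$ as a power series. Expanding each factor over subsets gives
$$\widehat G(A)=\sum_{j\ge0}\ \sum_{A_0\cup\dots\cup A_j=A}\widehat E(A_0)\prod_{i=1}^j\widehat{(1-D)}(A_i).\tag{12}$$
The same identity holds for $G_K$, $E_K$ and $D_K$.

*Order at least $v-1$.* Let $\operatorname{rk}A$ be the number of edges in a spanning forest of $A$. By inclusion–exclusion,
$$\widehat E(A)=\pm z^{\operatorname{rk}(A\cup\{e_0\})},\qquad \widehat D(A)=\pm z^{\operatorname{rk}A}.$$
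Rank is subadditive under unions, so (12) gives $\widehat G(A)=O(z^{\operatorname{rk}(A\cup\{e_0\})})$.

Suppose that $A$ has an edge outside the component of $e_0$ in $A\cup\{e_0\}$. Colors on different components are independent. Adding or removing that edge therefore leaves $G(H)$ unchanged for all $H\subset A$, and so $\widehat G(A)=0$.

Finally, $\kappa=\sum_{K'\subset K}\widehat G(\alpha\cup K')$. In every nonzero term, $\alpha\cup K'\cup\{e_0\}$ is connected and covers $V$, so it has rank $v-1$.

*Order at least $t$.* Let $t(A)$ count the tree entries in $A\subset\alpha$. Up to sign, $\widehat{D_K}(A)$ is the probability that $K$ is properly colored and every edge of $A$ is monochromatic. Likewise, $\widehat{E_K}(A)$ is, up to sign, the probability of a subevent of this event.

If the tree entries in $A$ form a forest, these probabilities are at most $z^{t(A)}$. Otherwise the tree entries contain a cycle. This cycle has two distinct elements in the same set, since otherwise it would project to a cycle in the tree. These two elements are adjacent in $K$, so both probabilities are zero.

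These bounds hold whenever $1/z$ is a positive integer. Both polynomials therefore vanish to order at least $t(A)$. Since $t(\cdot)$ is subadditive under unions, (12) applied to $G_K$ gives $\kappa=O(z^t)$. ∎

**Step 4: summation.** Group the sets $\alpha\in\mathcal F$ by $v$, $t$ and $d=|\alpha|$. A group has at most $(nM)^{v-2}v^{2d}$ members. Since $v\le2(\ln m)^2+2$, we have $2v^2\le n^5\le M$. Sparsity gives $d\le\Gamma v\le2\Gamma\ell$. Also $v-2\le\ell-1$ and $t\le\ell$.

By Lemma 3 and (10), one group contributes to the sum in (11) at most
$$(nM)^{v-2}v^{2d}\cdot4^d\Big(\frac{2v^2}M\Big)^{2\ell}\cdot n^{7d}M^{(1-\varepsilon/3)t}\ \le\ \frac1M\Big(n^{26\Gamma+11}M^{-\varepsilon/3}\Big)^{\ell}.$$
Here $n^{26\Gamma+11}=M^{0.26\varepsilon+o(1)}$ and $\ell\ge1$, so the contribution is at most $M^{-1-\varepsilon/20}$. There are $O(\ln^6m)$ groups, and the sum in (11) is therefore $o(1/M)$.

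The conditional error is thus at least $(1-o(1))/M\ge(1-o(1))/m$. Averaging over the information revealed in Step 1 proves the theorem. ∎
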